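# Impurity measures that can be minimized via the $k$-means problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partition with minimum Gini impurity can be found by normalizing the input vectors and solving a $k$-means problem. We ask which other impurity measures can be handled in this way, if normalization may be replaced with an arbitrary transformation of each vector. For the measures generated by a strictly concave function $f$, we show that some transformation gives a constant approximation to the increase in impurity if and only if $-f''$ is a Muckenhoupt $A_\infty$ weight. The best factor is exactly $\max\{q-1,1/(q-1)\}$ for the Tsallis impurity of order $q>1$, and $(1+o(1))\ln n$ for Entropy on $n$ vectors of equal norm. It equals 1 only for Gini.

## 1 Introduction

A decision tree classifies an example by testing its attributes one at a time. When an attribute has many possible values, the tree inducer must arrange them into a few groups, one for each branch.

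The candidate groupings are compared through an impurity measure. Let $\mathbf v=(v_1,\dots,v_d)$ count the examples of each class in a branch. Let $f:[0,1]\to\mathbb R$ be continuous and strictly concave, with $f(0)=f(1)=0$. Following [9, 10], the weighted impurity generated by $f$ is
$$I(\mathbf v)=\|\mathbf v\|_1\sum_{i=1}^d f\!\left(\frac{v_i}{\|\mathbf v\|_1}\right).$$
The choice $f(x)=x(1-x)$ gives the *Gini* impurity of CART [6], and $f(x)=-x\ln x$ gives the *Entropy* impurity of C4.5 [18]. The *Tsallis* impurities, generated by
$$f_q(x)=\frac{x-x^q}{q-1},$$
contain Gini at $q=2$ and tend to Entropy as $q\to1$.

Laber and Murtinho [16] showed that the search for the best grouping under Gini is a $k$-means problem. Here we determine how far this connection extends to other impurity measures.

## 2 Connections between impurity minimization and $k$-means clustering

An instance is a finite multiset $V$ of nonzero vectors in $\mathbb N^d$, one for each value of the attribute. A $k$-partition ${\cal P}$ divides $V$ into at most $k$ groups. The increase in impurity caused by forming a group $X$ is
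$$Loss(X)=I\Big(\sum_{\mathbf v\in X}\mathbf v\Big)-\sum_{\mathbf v\in X}I(\mathbf v)\ \ge 0 .$$
We want to minimize $Loss({\cal P})$, the sum of the losses of the groups. This is the stronger of the two approximation goals in [16]: a $C$-approximation for the loss is also one for the total impurity of the groups. Our negative results concern the loss.

A *transformation* $T$ assigns to every nonzero $\mathbf v\in\mathbb N^d$, for every $d$, a weight $\omega(\mathbf v)>0$ and a point $\mathbf x(\mathbf v)$ of a Hilbert space. It need not be continuous, coordinatewise or computable. The $k$-means cost of a group is
$$Cost(X)=\min_{\mathbf c}\sum_{\mathbf v\in X}\omega(\mathbf v)\,\|\mathbf x(\mathbf v)-\mathbf c\|^2 .$$
We say that $T$ has *ratio* $C\ge1$ for $k$ if, on every instance, every $k$-partition of minimum total cost has loss at most $C$ times the minimum. Let $R(f)$ be the infimum of the values $C$ such that some transformation has ratio $C$ for all $k$.

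For Gini, the transformation $\omega(\mathbf v)=\|\mathbf v\|_1$, $\mathbf x(\mathbf v)=\mathbf v/\|\mathbf v\|_1$ has ratio 1 [8, 16]. For other measures, minimizing the loss is a Bregman clustering problem [4]. The usual comparison of such problems with $k$-means assumes that the curvature lies between two positive constants [3, 14], and it is suggested in [14] that such bounds may be necessary for constant approximation. When counts can be zero, this assumption excludes every Tsallis impurity except Gini. For Entropy, Chaudhuri and McGregor [7] obtained an $O(\log n)$ approximation through the Hellinger distance. Hilbert space embeddings of symmetrized divergences are studied in [1, 2]. We know of no earlier characterization of the measures that reduce to $k$-means, and of no earlier lower bound on the ratio of arbitrary transformations.

Let $\mu=-f''$, regarded as a measure on $(0,1)$. Let $M$ be its total mass and $w$ the density of its absolutely continuous part. If $M<\infty$ we define
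$$K(f)=\sup_J\ \frac{|J|\,\mu(J)}{\big(\int_J\sqrt w\,\big)^2},$$
where $J$ ranges over the open subintervals of $(0,1)$. Otherwise we set $K(f)=\infty$. The condition $K(f)<\infty$ is one of the equivalent ways of saying that $-f''$ is an $A_\infty$ weight [20], but we use nothing from that theory.

We prove the following statements.

- **C1.** $R(f)$ is finite if and only if $K(f)$ is finite.
- **C2.** $R(f_q)=\max\{q-1,1/(q-1)\}$ for every $q>1$. For Entropy, the best ratio on instances with at most $n$ vectors of equal norm is $(1+o(1))\ln n$.
- **C3.** $R(f)=1$ if and only if $I$ is a multiple of the Gini impurity.

All the upper bounds come from a single transformation $T_f$, given by
$$\omega(\mathbf v)=\|\mathbf v\|_1,\qquad \mathbf x(\mathbf v)=\Big(\varphi\big(v_i/\|\mathbf v\|_1\big)\Big)_{i=1}^d,\qquad \varphi(x)=\int_0^x\sqrt w .$$
Up to a constant factor, which does not affect the ratio, $\varphi(x)$ is $x$ for Gini, $x^{q/2}$ for Tsallis and $\sqrt x$ for Entropy.

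We start with the lemma behind the positive part of C1.

**Lemma 1.** *Let $K=K(f)$ be finite. Under $T_f$, every group $X$ satisfies*
$$\frac{Cost(X)}{4\ln(4K)}\le Loss(X)\le K\cdot Cost(X).$$

*Proof.* By the Cauchy–Schwarz inequality, $K\ge1$ and $\mu(J)\le K\int_Jw$ for every $J$. Hence $\mu$ is absolutely continuous and $f\in C^1[0,1]$. For $x,y\in[0,1]$, let $J$ be the open interval between them and put
$$B(x,y)=f(y)+f'(y)(x-y)-f(x)=\int_J|s-x|\,d\mu(s). \tag{1}$$
Let $\Delta=|\varphi(x)-\varphi(y)|=\int_J\sqrt w$. Then $B(x,y)\le|J|\mu(J)\le K\Delta^2$.

For the other direction, let $J_1$ be the part of $J$ within distance $|J|/(4K)$ of $x$, and let $J_2=J\setminus J_1$. We have $(\int_{J_1}\sqrt w)^2\le|J_1|\mu(J)\le\Delta^2/4$. Thus
$$\frac{\Delta^2}{4}\le\Big(\int_{J_2}\sqrt w\Big)^2\le\int_{J_2}|s-x|\,w(s)\,ds\int_{J_2}\frac{ds}{|s-x|}\le B(x,y)\ln(4K).$$

Now let $N=\sum_{\mathbf v\in X}\|\mathbf v\|_1$ and fix a class $i$. Pick $\mathbf v\in X$ with probability $\|\mathbf v\|_1/N$ and let $Z=v_i/\|\mathbf v\|_1$. Observe that
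$$\mathbb E\,B(Z,y)=f(\mathbb EZ)-\mathbb Ef(Z)+B(\mathbb EZ,y).$$
Therefore the contributions of class $i$ to $Loss(X)$ and to $Cost(X)$ are, respectively,
$$N\min_{y\in[0,1]}\mathbb E\,B(Z,y)\qquad\text{and}\qquad N\min_{y\in[0,1]}\mathbb E\,(\varphi(Z)-\varphi(y))^2. \tag{2}$$
The pointwise bounds pass to these minima, and we sum over $i$. ∎

The first expression in (2) is the standard description of Bregman information [4]. The map $\varphi$ is arc length in the Hessian metric, and it has been used for clustering in [13].

To rule out arbitrary transformations we use instances with only $k+1$ distinct vectors. Fix $T$. For each rational probability distribution $p$, fix an integer vector $\mathbf v_p$ proportional to $p$, and write
$$\mathbf x_p=\mathbf x(\mathbf v_p),\qquad \lambda_p=\omega(\mathbf v_p)/\|\mathbf v_p\|_1 .$$
Giving *mass* $a$ to $p$ means taking $a/\|\mathbf v_p\|_1$ copies of $\mathbf v_p$. Any positive rational masses can be realized after multiplying all of them by a common factor.

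A *pair* $e=(p,a;p',b)$ consists of two distinct distributions and their masses. The loss and the cost of merging them are
$$L(e)=I(ap+bp')-I(ap)-I(bp'),\qquad W(e)=\frac{\|\mathbf x_p-\mathbf x_{p'}\|^2}{1/(a\lambda_p)+1/(b\lambda_{p'})}.$$
Both are homogeneous in $(a,b)$. Since $I$ is superadditive, $L$ is nondecreasing in each mass. It follows that
$$L(e)\ge\min\{a,b\}\,\sigma(\eta)\quad\text{whenever }\|p-p'\|_\infty\ge\eta, \tag{3}$$
where
$$\sigma(\eta)=\min_{|x-y|\ge\eta}\Big\{2f\Big(\frac{x+y}2\Big)-f(x)-f(y)\Big\}>0 .$$

When $a=1$ and $b\to\infty$, the cost tends to $\lambda_p\|\mathbf x_p-\mathbf x_{p'}\|^2$ and the loss increases to
$$D(p,p')=\sum_iB(p_i,p'_i).$$
Here $B$ is given by (1) with the one-sided derivative towards $x$, and it may be infinite. By (1),
$$B(x,y)+B(y,x)=|J|\mu(J),\qquad L(e)\le\min\{a,b\}\,M\|p-p'\|_1 . \tag{4}$$

The ratio of $T$ enters our proofs only through the following observation.

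> $(\ast)$ If $T$ has ratio $C$ for $k$, then among $k+1$ distinct distributions with given masses, every pair that minimizes $W$ has $L$ at most $C$ times the smallest value of $L$.

Indeed, assigning points to nearest centers shows that some optimal $k$-means partition keeps the copies of each vector together. This partition merges two of the distributions, so it costs at least $\min W$. Hence it is also optimal to merge a pair that minimizes $W$ and leave the other distributions alone.

Write $\sigma_0=\sigma(1/4)$. We call two distributions *far* if $\|p-p'\|_\infty\ge1/4$, and we call a pair *tight* if $L(e)<\min\{a,b\}\,\sigma_0/C$.

**Lemma 2.** *If some transformation has a finite ratio $C$ for $k=2$, then $M<\infty$.*

*Proof.* Suppose that $M=\infty$. Let $p_s=(s,1-s)$, and write $\mathbf x_s,\lambda_s$ for $\mathbf x_{p_s},\lambda_{p_s}$. The function $g(s)=f(s)+f(1-s)$ increases on $[0,1/2]$, with $g(0)=0$ and $g'(0)=M=\infty$. For rational $s\in(0,1/4)$ this gives
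$$D(p_s,p_0)=\infty,\qquad D(p_s,p_{1/2})<\infty,\qquad L(p_0,a;p_s,b)\le a\,g(s).$$

Give mass 1 to $p_s$ and mass $b$ to both $p_0$ and $p_{1/2}$. As $b\to\infty$, only the pair formed by $p_s$ and $p_{1/2}$ has bounded loss. By $(\ast)$ it is eventually the unique minimizer of $W$. Therefore $\xi=\|\mathbf x_0-\mathbf x_{1/2}\|$ is positive, and $\|\mathbf x_s-\mathbf x_{1/2}\|\le\|\mathbf x_s-\mathbf x_0\|$. By the triangle inequality, $\|\mathbf x_s-\mathbf x_0\|\ge\xi/2$.

Next choose an integer $a>4\lambda_{1/2}/\lambda_0$, and then $s$ so small that $Ca\,g(s)<\sigma_0$. Give masses $1,a,b$ to $p_{1/2},p_0,p_s$, with $b\ge1$. The two pairs that contain $p_{1/2}$ have loss at least $\sigma_0$, so the third pair minimizes $W$. Letting $b\to\infty$ we get
$$a\lambda_0\,\xi^2/4\le a\lambda_0\|\mathbf x_s-\mathbf x_0\|^2\le W(p_{1/2},1;p_0,a)\le\lambda_{1/2}\,\xi^2,$$
which contradicts the choice of $a$. ∎

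We can now prove C1. Its negative part holds already for binary splits.

**Theorem 1.** *If $K=K(f)$ is finite, then $T_f$ has ratio $4K\ln(4K)$ for every $k$. If $K(f)=\infty$, then no transformation has a finite ratio, even for $k=2$.*

*Proof.* The first statement follows from Lemma 1. For the second, let $T$ have ratio $C$ for $k=2$. We show that $K(f)<\infty$. By Lemma 2 we can fix a rational $\eta\in(0,1/6]$ with $6\eta MC<\sigma_0$.

*The distributions.* Let $J\subseteq(0,1)$ be an open interval with rational endpoints and $|J|\le\eta$. Divide it into $r$ equal open intervals $J_j=(s_{j-1},s_j)$. Choose an interval $H=[\tau-3\eta,\tau]\subseteq[0,1]$ that contains $J$, with $\tau$ rational. One of its endpoints, $s_*$, is at distance at least $\eta$ from $J$. For an integer $m\ge1$ and $s\in H$, define the following distribution over $m+2$ classes:
$$p(s)=\Big(s,\ 1-\tau,\ \frac{\tau-s}m,\dots,\frac{\tau-s}m\Big). \tag{5}$$

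Take two copies of the set $\{p(s_0),\dots,p(s_r),p(s_*)\}$, supported on disjoint sets of classes. Since $s+1-\tau\ge1/2$, every distribution has a component of size at least $1/4$. So distributions from different copies are far. Inside a copy the $\ell_1$ distances are at most $6\eta$, and by (4) all pairs are tight, whatever their masses.

Let $z$ have the smallest $\lambda$ in the union of the two copies, and let $S$ be the copy that does not contain $z$. For $p\in S$ put $\xi_p=\|\mathbf x_p-\mathbf x_z\|$, and let $\xi=\min_{p\in S}\xi_p$.

*The distances to $z$ are comparable.* For distinct $p,p'\in S$, give mass 1 to $p$ and mass $b\ge1$ to both $p'$ and $z$. By (3) and $(\ast)$, the pair formed by $p$ and $p'$ is the unique minimizer of $W$. Hence $\xi_p>0$ and, letting $b\to\infty$, $\|\mathbf x_p-\mathbf x_{p'}\|\le\xi_p$. Thus $\xi_{p'}\le2\xi_p$, and all the values $\xi_p$ lie in $[\xi,2\xi]$. We rescale the points so that $\lambda_z\xi^2=4MC$.

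*Inside $S$, cost and loss are comparable.* Take a pair $e=(p,a;p',b)$ in $S$ and add $z$ with mass $c\le\min\{a,b\}$. By (3), (4) and the minimality of $\lambda_z$, each of the two pairs $e'$ that contain $z$ satisfies
$$\sigma_0c\le L(e')\le2Mc,\qquad 2MCc\le W(e')\le16MCc .$$
By $(\ast)$, the pair $e$ minimizes $W$ if $c>CL(e)/\sigma_0$, and it does not if $c<L(e)/(2MC)$. Both thresholds are smaller than $\min\{a,b\}$, so we can let $c$ approach either of them. This gives $L(e)\le W(e)\le\Gamma L(e)$, where $\Gamma=16MC^2/\sigma_0$. Taking $a=1$ and $b\to\infty$,
$$D(p,p')\le\lambda_p\|\mathbf x_p-\mathbf x_{p'}\|^2\le\Gamma D(p,p')\qquad\text{for }p,p'\in S. \tag{6}$$

*The weights are comparable.* Write $p_j$ and $p_*$ for the members of $S$ that correspond to $s_j$ and $s_*$. Both $D(p_j,p_*)$ and $D(p_*,p_j)$ lie in $[\sigma(\eta),M]$. Applying (6) in the two directions, we find that $\lambda_{p_j}/\lambda_{p_*}\in[1/\Lambda,\Lambda]$, where $\Lambda=\Gamma M/\sigma(\eta)$.

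*The triangle inequality.* Let $\delta(p,p')=D(p,p')+D(p',p)$. By (6) and the bound on the weights,
$$\delta(p_i,p_j)/\Lambda\le2\lambda_{p_*}\|\mathbf x_{p_i}-\mathbf x_{p_j}\|^2\le\Lambda\Gamma\,\delta(p_i,p_j).$$
With $K_0=\Lambda^2\Gamma$, it follows that
$$\sqrt{\delta(p_0,p_r)}\le\sqrt{K_0}\,\sum_{j=1}^r\sqrt{\delta(p_{j-1},p_j)} . \tag{7}$$
This inequality no longer involves $T$, and $K_0$ depends only on $f$ and $C$.

By (4), for $s<s'$,
$$\delta(p(s),p(s'))=(s'-s)\Big[\mu\big((s,s')\big)+\mu\Big(\big(\tfrac{\tau-s'}m,\tfrac{\tau-s}m\big)\Big)\Big].$$
The last measure is at most $\mu((0,1/m))$, which tends to 0 as $m\to\infty$ because $M$ is finite. So (7) yields
$$\sqrt{|J|\mu(J)}\le\sqrt{K_0}\sum_{j=1}^r\sqrt{|J_j|\mu(J_j)}=\sqrt{K_0}\int_J\sqrt{w_r},$$
where $w_r=\mu(J_j)/|J_j|$ on $J_j$.

As $r\to\infty$, Lebesgue's differentiation theorem gives $w_r\to w$ almost everywhere. The functions $\sqrt{w_r}$ are uniformly integrable, since $\int_Jw_r\le M$. Hence their integrals converge, and
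$$|J|\mu(J)\le K_0\Big(\int_J\sqrt w\Big)^2 .$$
By approximation from inside, this holds for every open interval of length at most $\eta$.

Finally, a longer interval $J$ contains an interval $J'=(x,y)$ of length $\eta$, and $|J'|\mu(J')\ge B(x,y)\ge\sigma(\eta)$. Thus $(\int_J\sqrt w)^2\ge\sigma(\eta)/K_0$, while $|J|\mu(J)\le M$. Therefore $K(f)<\infty$. ∎

Testing a weight through chains of short steps, as in (7), is an idea familiar from the work of David and Semmes [11].

The proof also shows that Lemma 1 is optimal up to the logarithm. Suppose that a transformation with weights $\|\mathbf v\|_1$ satisfies $Cost\le Loss\le C\cdot Cost$ on all groups. Then (7) holds with $K_0=C$ for intervals of any length, taking $\tau=1$ in (5). Hence $C\ge K(f)$.

The asymmetry of $B$ is not the only obstacle to a connection with $k$-means. Let $\mu$ be a singular doubling measure [5], so that each half of an interval carries a fixed fraction of its mass. By (1), $B(x,y)$ and $B(y,x)$ are within a constant factor of each other. Yet $w=0$, so $R(f)=\infty$.

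For C2 and C3 we need a comparison that loses no constant factor. A third group makes this possible. Write $\rho(e)=L(e)/W(e)$.

**Lemma 3.** *Let $T$ have ratio $C$ for $k=3$. Let $e,e'$ be tight pairs such that each distribution of $e$ is far from each distribution of $e'$. Then $W(e),W(e')>0$ and*
$$1/C\le\rho(e)/\rho(e')\le C .$$

*Proof.* Multiplying both masses of a pair by the same factor changes neither its tightness nor $\rho$. We may therefore assume that $L(e)/L(e')$ is larger than $C$ and as close to $C$ as we wish.

Consider the instance formed by the four distributions. By (3) and tightness, a pair with one member from $e$ and one from $e'$ has loss larger than $C\min\{L(e),L(e')\}=CL(e')$. By $(\ast)$, $e'$ is the unique minimizer of $W$, so $W(e)>W(e')\ge0$. Exchanging the roles of the pairs shows that $W(e')>0$ too. Hence $\rho(e)/\rho(e')<L(e)/L(e')$, which gives the upper bound. The lower bound is symmetric. ∎

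**Theorem 2.** *Let $q>1$ and $A=\max\{q-1,1/(q-1)\}$. For the Tsallis impurity of order $q$, the transformation $T_{f_q}$ has ratio $A$ for every $k$. No transformation has a smaller ratio for $k=3$.*

*Proof.* Here
$$B(x,y)=\frac{x^q-qxy^{q-1}+(q-1)y^q}{q-1}.$$
Let $G=(x^{q/2}-y^{q/2})^2$ and $\psi_\gamma(u)=u^\gamma-1-\gamma(u-1)$. For $x,y>0$, expanding both sides shows that
$$(q-1)B-G=2y^q\,\psi_{q/2}(x/y),\qquad (q-1)(G-B)=qx^q\,\psi_{2(q-1)/q}\big((y/x)^{q/2}\big).$$
By Bernoulli's inequality, both expressions are nonpositive for $q\le2$ and nonnegative for $q\ge2$. So $B$ lies between $G$ and $G/(q-1)$, and by continuity this also holds when $xy=0$. The upper bound now follows from (2).

For the lower bound, let $T$ have ratio $C$ for $k=3$. Take integers $r,m\ge1$ and a rational $\varepsilon>0$ with $r\varepsilon\le1/4$. For $j=0,\dots,r$, let
$$p_j=\Big(\frac12,\ \underbrace{\varepsilon,\dots,\varepsilon}_{j},\ \underbrace{0,\dots,0}_{r-j},\ \underbrace{\frac{1/2-j\varepsilon}m,\dots,\frac{1/2-j\varepsilon}m}_{m}\Big). \tag{8}$$
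Since $B$ is homogeneous of degree $q$, for $i<j$ we have
$$D(p_j,p_i)=\frac{(j-i)\varepsilon^q}{q-1}+O(m^{1-q}),\qquad D(p_i,p_j)=(j-i)\varepsilon^q+O(m^{1-q}).$$
Given $r$, fix $\varepsilon$ so small that all pairs of these distributions are tight for every large $m$. If $q>2$, reverse the numbering of the $p_j$. In either case, $D(p_j,p_i)/D(p_i,p_j)\to A$ for $i<j$ as $m\to\infty$.

Place two copies of (8) on disjoint sets of classes, and use primes for the second copy. Write $\lambda_j=\lambda_{p_j}$ and $e_{ij}=(p_i,1;p_j,b)$. For $i<j$,
$$\frac{\rho(e_{ji})}{\rho(e_{ij})}=A_{ij}\theta_{ij},\qquad\text{where}\quad A_{ij}=\frac{L(e_{ji})}{L(e_{ij})},\quad\theta_{ij}=\frac{b\lambda_i+\lambda_j}{b\lambda_j+\lambda_i}.$$
The value $A_{ij}$ is the same in the two copies. We apply Lemma 3 to $e_{ji},e'_{ij}$ and to $e'_{ji},e_{ij}$, obtaining
$$C^{-2}\le A_{ij}^2\,\theta_{ij}\theta'_{ij}\le C^2 .$$
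Multiply the upper bounds for the $r$ pairs of consecutive indices, and divide by the lower bound for the indices $0,r$. This gives
$$\left(\frac{\prod_{j=1}^rA_{j-1,j}}{A_{0r}}\right)^2\cdot\frac{\prod_{j=1}^r\theta_{j-1,j}\,\theta'_{j-1,j}}{\theta_{0r}\,\theta'_{0r}}\le C^{2(r+1)}. \tag{9}$$

As $b\to\infty$ we have $\theta_{ij}\to\lambda_i/\lambda_j$, so the second factor telescopes to 1. Letting $m\to\infty$ next, we get $A^{r-1}\le C^{r+1}$. Since $r$ is arbitrary, $C\ge A$. ∎

For Entropy we have $M=\infty$, so the ratio must grow with the instance. The same construction determines its growth.

**Theorem 3.** *Consider the Entropy impurity on instances with at most $n$ vectors, all of the same $\ell_1$ norm. The transformation $T_f$ has ratio $\ln n+2$ for every $k$. Any transformation, even one that depends on $n$, has ratio at least $(1-o(1))\ln n$ for $k=3$.*

*Proof.* Take $\varphi(x)=\sqrt x$ and let $Y=\sqrt Z$, with $Z$ as in Lemma 1. Divided by $N$, the contributions of a class to the cost and to the loss are $\operatorname{Var}Y$ and $\operatorname{Ent}(Y^2)$, where $\operatorname{Ent}(U)=\mathbb E[U\ln(U/\mathbb EU)]$.

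The inequality $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ gives $\operatorname{Ent}(Y^2)\ge\operatorname{Var}Y$. In the other direction, Rothaus's inequality [19] states that
$$\operatorname{Ent}(Y^2)\le\operatorname{Ent}\big((Y-\mathbb EY)^2\big)+2\operatorname{Var}Y .$$
Every outcome has probability at least $1/n$, so $(Y-\mathbb EY)^2\le n\operatorname{Var}Y$. The right side is therefore at most $(\ln n+2)\operatorname{Var}Y$, which proves the upper bound.

For the lower bound we may assume that the ratio $C$ is at most $\ln n$. We use two copies of (8), with
$$r=\lceil\ln n\rceil,\qquad\varepsilon=r^{-4},\qquad m=1,\qquad b=\lfloor n/r^7\rfloor .$$
We represent every distribution by an integer vector of norm $2r^4$, and we measure masses in numbers of copies. For $i<j$,
$$L(e_{ji})=(j-i)\varepsilon\big(\ln(1+b)+O(r\varepsilon)\big),\qquad L(e_{ij})=(j-i)\varepsilon\big(b\ln(1+1/b)+O(r\varepsilon)\big).$$
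The error terms come from the last class, where $B(x,y)\le(x-y)^2/y$ and $y\ge1/4$. Thus $A_{ij}=(1+o(1))\ln n$, uniformly in $i$ and $j$. For large $n$ all these losses lie in $[\varepsilon/2,2r^2\varepsilon]$, so the pairs are tight.

We must check that the scaling in Lemma 3 can be done with $n$ vectors. Let $e,e'$ be two of these pairs, from different copies. Multiply the masses of $e'$ by $4r^3$ and those of $e$ by $\lfloor u\rfloor+1$, where
$$u=4r^3\,C\,L(e')/L(e)\in[r,16r^6].$$
The quotient of the losses then lies in $(C,C']$, with $C'=(1+1/r)C$. The instance has at most $21r^6(b+1)\le n$ vectors for large $n$. So the conclusion of Lemma 3 holds for these pairs with $C'$ in place of $C$, and so does (9).

Comparing $e_{ij}$ and $e_{ji}$ with one pair from the other copy gives $C'^{-2}\le A_{ij}\theta_{ij}\le C'^2$. Hence $\theta_{ij}$ and $1/\theta_{ij}$ are $O(r^3)$, and
$$\frac{\lambda_i}{\lambda_j}=\frac{b\theta_{ij}-1}{b-\theta_{ij}}=\theta_{ij}\big(1+O(r^3/b)\big).$$
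The same holds in the second copy, so the second factor in (9) is $1+o(1)$. Taking roots in (9),
$$C'\ge(1-o(1))(\ln n)^{(r-1)/(r+1)}=(1-o(1))\ln n .$$
Since $C'=(1+o(1))C$, the theorem follows. ∎

The upper bounds in Theorems 2 and 3 rest on comparisons between entropies and variances that are familiar from the study of logarithmic Sobolev inequalities [12, 17], and the order $O(\log n)$ is due to [7]. What the two theorems add is that no other choice of points and weights improves the constants.

It remains to prove C3.

**Theorem 4.** *$R(f)=1$ if and only if $f(x)=c\,x(1-x)$ for some $c>0$.*

*Proof.* Sufficiency is the connection of [16]. Assume that $R(f)=1$. By Lemma 2, $M<\infty$.

Let $p\ne p'$ be rational distributions, each with a component of size at least $1/4$, such that $\|p-p'\|_1<\sigma_0/(2M)$. For $t\in(0,1)$ put
$$e_t=(p,t;p',1-t),\qquad h(t)=L(e_t),\qquad G(t)=\frac{t(1-t)}{h(t)} .$$
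We claim that $G$ is affine. Take $C\in(1,2)$ and a transformation with ratio $C$. All the pairs $e_t$ are tight, and we compare them with a copy of $e_{1/2}$ on new classes. By Lemma 3, $\rho(e_t)$ is within a factor $C$ of a constant for all rational $t$. Since $t(1-t)/W(e_t)$ is affine in $t$, the function $G$ is within a factor $C$ of an affine function at these points. Letting $C\to1$ and using the continuity of $G$ proves the claim.

Apply the claim to $p(s)$ and $p(s')$ from (5), for close rationals $s<s'=\tau$, and let $m\to\infty$. As in Theorem 1, the contribution of the last $m$ classes vanishes. A pointwise limit of affine functions is affine, so
$$f(ts+(1-t)s')-tf(s)-(1-t)f(s')=\frac{t(1-t)}{\alpha+\beta t}$$
for some $\alpha,\beta$. The second derivative of the right side is $-2\alpha(\alpha+\beta)/(\alpha+\beta t)^3$, and it is nonzero by strict concavity. Thus $f$ is smooth and $w^{-1/3}$ is affine on $(s,s')$. Such intervals overlap and cover $(0,1)$, so $w^{-1/3}$ is a positive affine function on $(0,1)$. In particular, $w$ is either constant or strictly convex.

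Now apply the claim to $p=(s,s',1-s-s')$ and $p'=(s',s,1-s-s')$, for small rationals $0<s<s'$. Here $h(t)=h(1-t)$, so $G$ is constant and $h$ is quadratic. This means that $w(x)+w(s+s'-x)$ is constant on $(s,s')$, which is impossible if $w$ is strictly convex. Hence $w$ is constant, and $f(0)=f(1)=0$ gives the result. ∎

The positive results turn into algorithms whenever $\varphi$ can be evaluated:

1. Replace each $\mathbf v\in V$ with the point $(\varphi(v_i/\|\mathbf v\|_1))_{i=1}^d$, stored once with weight $\|\mathbf v\|_1$.
2. Run a $\gamma$-approximation algorithm for weighted $k$-means, for instance the local search of [15].
3. Return the corresponding partition of $V$.

Our upper bounds compare cost and loss on every group, so they also apply to approximate solutions. The procedure is a $4\gamma K\ln(4K)$-approximation whenever $K=K(f)$ is finite. For the Tsallis impurity of order $q>1$ it is a $\gamma\max\{q-1,1/(q-1)\}$-approximation. These guarantees hold for the loss and for the total impurity, for all $k$ and $d$, with no assumption on the counts.
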